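# Almost Everywhere Divergence of Estimates Based on Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The series and neural network estimates of Lugosi and Zeger are strongly universally consistent in $L_p$-error. We show that this cannot be improved to convergence at almost every point. Consider networks with one hidden layer in dimension $d\ge2$, any $p\ge1$, and a sigmoid with at most one jump. For every width and weight bound that satisfy their growth conditions and have bounded ratios of consecutive terms, there is a distribution with bounded response for which all empirical minimizers diverge almost everywhere. For least squares, when the width exceeds a suitable power of the weight bound, this happens even with uniform design and no noise, and also for trigonometric series. For polynomial tunings of this kind we determine how sparse a fixed sequence of sample sizes $n_j$ must be to restore convergence. If $\log n_{j+1}/\log n_j$ has a limit, the limit must exceed one. This is also sufficient for square integrable responses: under every design for series, and under bounded design densities with bounded support for networks.**

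***Index Terms*— Regression estimation, pointwise consistency, neural networks, series methods, sieves, divergence.**

## I. Introduction

Consider a random pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf E|Y|^p<\infty$, where $1\le p<\infty$, and write $\mu$ for the distribution of $X$. The risk of a function $f$ is
$$R(f)=\mathbf E|f(X)-Y|^p .$$
Let $m^*$ be a minimizer and put $R^*=R(m^*)$. An estimate $m_n$ is computed from the first $n$ terms of an i.i.d. sequence of copies of $(X,Y)$.

Lugosi and Zeger [13] proved that minimizing the empirical risk over growing classes of series or neural networks gives $R(m_n)\to R^*$ almost surely, for every distribution. They chose almost sure convergence because it describes the training sequence actually observed. The risk, however, still averages over the point at which a prediction is requested. We ask whether the prediction at a typical fixed point ever settles down.

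*Definition 1:* Let $\mathcal I=\{n_1<n_2<\cdots\}$ be a nonrandom set of sample sizes. An estimate is *pointwise consistent along $\mathcal I$* if, with probability one, $m_{n_j}(x)\to m^*(x)$ for $\mu$-almost every $x$. It *diverges along $\mathcal I$* if, with probability one,
$$\limsup_j m_{n_j}(x)=+\infty,\qquad \liminf_j m_{n_j}(x)=-\infty\qquad\text{for $\mu$-almost every }x .$$
For empirical risk minimization, we require these properties simultaneously for every choice of minimizers.

We prove three theorems, all under the growth conditions of [13], which Section II recalls.

* **Theorem 1** (Section IV) concerns least squares with uniform $X$. Suppose the weight bound grows without large gaps and the number of terms exceeds a suitable power of it. Then trigonometric series estimates, and networks in dimension $d\ge2$, diverge for a generic continuous regression function and for a generic binary one.
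* **Theorem 2** (Section VI) concerns networks in dimension $d\ge2$ whose sigmoid has at most one jump. For every $p\ge1$, and every relation between the width and the weight bound, there is a distribution for which they diverge. The smaller of the two parameters is assumed to grow without large gaps.
* **Theorem 3** (Section VII) shows that, for polynomial tunings and unique $m^*$, doubly exponential sample sizes restore convergence. For networks in dimension $d\ge2$ it assumes a bounded design density with bounded support. Together with Theorem 1, it gives a sharp threshold.

Sections III and V contain the constructions used in the first two theorems.

*Remark 1 (Concept Learning and Pattern Recognition):* In Theorem 1 we may take $Y=m^*(X)\in\{-1,1\}$. The error probability of the classifier $\operatorname{sgn}m_n$ then tends to zero almost surely. Nevertheless, almost every point is misclassified infinitely often.

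*Remark 2 (Subsequences):* If $m_n\to m^*$ in $L_p(\mu)$, then some subsequence converges almost everywhere, but it depends on the distribution. The question here is which subsequences work when they are fixed in advance. For $k_n,\beta_n$ polynomial in $n$, the negative results cover $n_j=j$, $n_j=2^j$, and even $n_j=\lceil\exp(\exp(j^{0.99}))\rceil$.

## II. Empirical Risk Minimization

A *sigmoid* is a nondecreasing function $\sigma:\mathbb R\to[0,1]$ with limits $0$ and $1$ at $\mp\infty$. A function $\sigma(a^Tx+b)$ is called a *unit*. The network classes are
$$\mathcal N(k,\beta)=\Big\{c_0+\sum_{i=1}^k c_i\sigma(a_i^Tx+b_i):\ \sum_{i=0}^k|c_i|\le\beta\Big\}.$$
We count $c_0$ in the constraint, so that the class is bounded, as the proof in [13] requires. The series classes, defined on $[0,1)$, are
$$\mathcal T(k,\beta)=\Big\{\sum_{i=1}^kc_i\psi_i:\ \sum_{i=1}^k|c_i|\le\beta\Big\},$$
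where $\psi_1,\psi_2,\dots$ are $1,\cos2\pi x,\sin2\pi x,\cos4\pi x,\dots$.

Let $\mathcal F_n$ be $\mathcal N(k_n,\beta_n)$ or $\mathcal T(k_n,\beta_n)$. Throughout we assume the conditions for strong consistency in [13, Theorem 3]: for some $\delta>0$,
$$k_n,\beta_n\to\infty,\qquad k_n\beta_n^{2p}\log(k_n\beta_n)=o(n),\qquad \beta_n^{2p}=o(n^{1-\delta}).\tag{1}$$
Let $R_n(f)=n^{-1}\sum_{i\le n}|f(X_i)-Y_i|^p$. Since the minimum need not be attained, an *empirical minimizer* will be any $m_n\in\mathcal F_n$ with $R_n(m_n)\le\inf_{\mathcal F_n}R_n+1/n$.

Distribution-free pointwise consistency is well understood for local averaging estimates. See Devroye [7], Greblicki, Krzyżak, and Pawlak [8], Algoet and Györfi [1], and Walk [17]. For least squares, Schmidt-Hieber and Zamolodtchikov [15] obtained local rates over a fixed class of Lipschitz functions. The recent paper [16] studies uniform rates, and gives an example in which some minimizer over a class of ReLU networks is not uniformly consistent. In our examples every minimizer fails, and it fails at almost every point.

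The closest negative results come from harmonic analysis. Menshov showed that orthogonal series can diverge almost everywhere, and Ul'yanov and Olevskii obtained divergence by rearranging complete systems (see [9], [14]). Körner [10], [11] and Córdoba and Fernández [5] proved divergence results for Fourier series summed in decreasing order of their coefficients. For the full sequence of sample sizes, the series part of Theorem 1 is a soft-thresholding relative of Körner's theorem. We know of no earlier published counterpart of the network results or of the threshold for subsequences.

We need one inequality from the proofs of [13, Theorems 2 and 3]. Let $\mathcal F$ be $\mathcal N(k,\beta)$ or $\mathcal T(k,\beta)$, with $\beta\ge1$ and $|Y|\le\beta$. For $0<\epsilon<1$ and a constant $C=C(p,d)$,
$$\mathbf P\Big\{\sup_{f\in\mathcal F}|R_n(f)-R(f)|>\epsilon\Big\}\le\Big(\frac{Ck\beta}{\epsilon}\Big)^{Ck}\exp\Big(-\frac{n\epsilon^2}{C\beta^{2p}}\Big).\tag{2}$$

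*Lemma 1:* There are numbers $\epsilon_n\to0$, not depending on the distribution, with the following property. If $Y$ is bounded, then almost surely, for all large $n$, every empirical minimizer $f$ satisfies
$$R(f)\le\inf_{\mathcal F_n}R+\epsilon_n.\tag{3}$$

*Proof:* Put $\eta_n^4=\beta_n^{2p}(k_n\log(k_n\beta_n)+\log n)/n$. By (1), $\eta_n\to0$. With $\epsilon=\eta_n$, the bound in (2) is $O(n^{-2})$. Apply the Borel–Cantelli lemma and take $\epsilon_n=2\eta_n+1/n$. ∎

We call $f\in\mathcal F_n$ *$n$-optimal* if it satisfies (3). The divergence proofs use nothing else about the estimate.

*Definition 2:* A sequence $s_n\to\infty$ is *tempered along $\mathcal I$* if
$$\limsup_j\frac{\log s_{n_{j+1}}}{\log s_{n_j}}\le1 .$$

In that case, as $t\to\infty$, we can find $n\in\mathcal I$ with $s_n=t^{1+o(1)}$: take the first $n\in\mathcal I$ with $s_n\ge t$.

## III. Rearranged Sums

We first arrange the characters of a group $G=\{-1,1\}^r$ in a bad order. The construction is a version of the Ul'yanov–Olevskii rearrangement of the Haar system.

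*Lemma 2:* For $A>0$ and $0<\epsilon<1$ there are a group $G=\{-1,1\}^r$, an enumeration $w_1,\dots,w_M$ of its nonconstant characters, and real numbers $c_j$ such that the sums $S_l=\sum_{j\le l}c_jw_j$ satisfy $|S_M|\le\epsilon$ and
$$\mathbf P\{\max_lS_l>A,\ \min_lS_l<-A\}\ge1-\epsilon$$
under the uniform distribution on $G$.

*Proof:* Take a large integer $B$ and put $L=\lfloor\epsilon B^2/2\rfloor$. Attach an independent sign $\xi_v$ to each word $v$ of length less than $L$ in the letters $\pm1$. Starting from the empty word, move from $v$ to the word obtained by appending $\xi_v$. The letters along this path are the steps of a simple random walk.

Keep only those words all of whose initial segments have letter sum in $(-B,B)$. For them put $h_v=\xi_vI_{\{\text{the path visits }v\}}$. Then $\sum_v h_v$ is the walk stopped at $\pm B$ or at time $L$, so $|\sum_v h_v|\le B$. In each character of the expansion of $h_v$, the deepest variable is $\xi_v$. Different words therefore use different characters.

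Order the words so that $v$ follows all its extensions beginning with $-1$ and precedes all those beginning with $+1$. List the characters block by block in this order. Along the path, all words with $\xi_v=1$ precede all words with $\xi_v=-1$. Hence some partial sum equals the number of upward steps of the stopped walk. By Kolmogorov's inequality, with probability at least $1-\epsilon/2$ the walk does not reach $\pm B$, and this number is then at least $(L-B)/2$.

Multiply by $\epsilon/(2B)$, and take $B$ so large that $\epsilon(L-B)/(4B)>A+1$. Append the negative of an independent copy, and then the unused characters with zero coefficients. ∎

Next we show that any such order can be made the order of increasing complexity. Write $e(y)=e^{2\pi iy}$.

*Lemma 3:* Let $w_1,\dots,w_M$ enumerate the nonconstant characters of $G$. Every open subinterval of $(0,1)$ contains numbers $\theta_1<\dots<\theta_M$ for which there are functions $u_1,\dots,u_M$ on $[0,1)$, depending on an integer $N\to\infty$, with the following properties.

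(i) The vector $(u_j(y))_j$ always lies in the convex hull of the vectors $(w_j(t))_j$, $t\in G$. For uniform $y$ and $t$, the distribution of the former tends in total variation to that of the latter.

(ii) $\big|\int_Iu_j(y)e(\lambda y)\,dy\big|\le N^{-\theta_j/2+o(1)}$, uniformly over intervals $I\subset[0,1)$ and $\lambda\in\mathbb R$.

(iii) $u_j$ is within $o(1)$ in $L_2$ of a real trigonometric polynomial of degree $N^{1+o(1)}$ whose coefficients have absolute sum at most $N^{\theta_j/2+o(1)}$.

*Proof:* For $t\in G$ put $\alpha_t=c\,(K-\sum_i i\,w_i(t))$, where $K>M^2$ and $c>0$. These numbers are positive. By orthogonality,
$$\theta_j:=\sum_{t:\,w_j(t)=-1}\alpha_t=\tfrac12c\,|G|\,(K+j).$$
For large $K$ and suitable $c$, all $\theta_j$ lie in the given interval. By Bertrand's postulate, choose distinct odd primes $P_t=N^{\alpha_t+o(1)}$. Let $\chi_j$ be the Jacobi symbol modulo
$$q_j=\prod_{t:\,w_j(t)=-1}P_t=N^{\theta_j+o(1)},$$
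and put $u_j(y)=\chi_j(\lfloor Ny\rfloor)$.

If no $P_t$ divides the integer $x$, let $\omega(x)\in G$ be the product of those $t$ with Legendre symbol $(x/P_t)=-1$. Then $\chi_j(x)=w_j(\omega(x))$. For other $x$, replace the vanishing Legendre symbols by independent fair signs and take expectations. This gives the first claim of (i). These other $x$ form a vanishing fraction of $\{0,\dots,N-1\}$, and the mean of $\chi_j$ over this range is at most $q_j/N\to0$ in absolute value. Fourier inversion on $G$ gives the second claim.

Drop the index $j$. By the classical evaluation of Gauss sums [6], $\chi(x)=\sum_{a=0}^{q-1}\hat\chi(a)e(ax/q)$ with $|\hat\chi(a)|\le q^{-1/2}$. Let $V(\theta)=\min(N,1/(2\|\theta\|))$, where $\|\theta\|$ is the distance to the nearest integer. For any set $J$ of at most $N$ consecutive integers,
$$\Big|\sum_{x\in J}\chi(x)e(\theta x)\Big|\le q^{-1/2}\sum_{a=0}^{q-1}V(\theta+a/q).\tag{4}$$
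The sum of $V$ over at most $N$ points equally spaced around $\mathbb R/\mathbb Z$ is $O(N\log N)$. The integral in (ii) is therefore $O(q^{-1/2}\log N)+2/N$, where the last term accounts for the two incomplete cells.

For (iii), put $z(h)=N^{-1}\sum_{0\le x<N}\chi(x)e(-hx/N)$. This sequence has period $N$, and $\sum|z(h)|^2\le1$ over a period. Summing (4) over $h$ gives $\sum|z(h)|=O(q^{1/2}\log N)$ over a period. The Fourier coefficients of $u$ satisfy $|\hat u(h)|\le|z(h)|\min(1,N/(\pi|h|))$. Hence the partial Fourier sum of degree $\lceil N\log N\rceil$ has the required properties. ∎

## IV. Divergence under the Uniform Distribution

*Theorem 1:* Let $p=2$, let $X$ be uniform on $[0,1)^d$, assume (1), and let $\beta_n$ be tempered along $\mathcal I$. Suppose that for some $\gamma>0$ one of the following holds:

(a) $d=1$, $\mathcal F_n=\mathcal T(k_n,\beta_n)$, and $k_n\ge\beta_n^{2+\gamma}$ for large $n$;

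(b) $d\ge2$, $\mathcal F_n=\mathcal N(k_n,\beta_n)$ with any sigmoid, and $k_n\ge\beta_n^{1+\gamma}$ for large $n$.

Then there are functions $m$ such that the estimate diverges along $\mathcal I$ for every bounded $Y$ with $\mathbf E(Y|X)=m(X)$. They form a residual subset of the unit ball of $C([0,1]^d)$. They also form a residual subset of the space of measurable $\{-1,1\}$-valued functions with the $L_1$ metric.

*Proof:* Norms and inner products are those of $L_2(\mu)$. Fix an integer $i\ge1$ and $0<\epsilon\le2^{-i-2}$. Apply Lemma 2 with $A=(i+2)/\epsilon$, and apply Lemma 3 to the resulting enumeration, as follows.

* In case (a), take $\theta_j\in(2/(2+\gamma),1)$, and put $D_j=u_j$ and $\kappa_j=\theta_j/2$.
* In case (b), take $\theta_j\in(0,\min(\gamma,1)/2)$, and put $D_j(x)=u_j(x_1)\cos2\pi Nx_2$ and $\kappa_j=1+\theta_j/2$.

Choose $\kappa_1<\kappa_1'<\kappa_2<\dots<\kappa_M<\kappa_M'$, and choose $n(l)\in\mathcal I$ with $\beta_{n(l)}=N^{\kappa_l'+o(1)}$. We claim that, as $N\to\infty$:

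* **(A)** for $j\le l$, $D_j$ is within $o(1)$ of a function with $o(k_{n(l)})$ terms and total weight $o(\beta_{n(l)})$;
* **(B)** for $j>l$, $\sup_{f\in\mathcal F_{n(l)}}|\langle f,D_j\rangle|\to0$.

In case (a) these follow from (iii) and (ii) of Lemma 3, because $(2+\gamma)\theta_1/2>1$.

Consider case (b). By (iii), $D_j$ is within $o(1)$ of a sum of plane cosine waves with frequencies at most $N^{1+o(1)}$ and total amplitude at most $N^{\theta_j/2+o(1)}$. By Maurey's sampling argument [3, Lemma 1], $N^{\theta_j+o(1)}$ such waves suffice, with the same bound on the total amplitude. Replace each wave by a staircase with $N^{1+\theta_j/2+o(1)}$ steps, so that the total uniform error is $o(1)$. We obtain $N^{1+3\theta_j/2+o(1)}$ half-space indicators of total weight $N^{\kappa_j+o(1)}$. Each indicator is an $L_2$-limit of units. Since $3\theta_j/2<\gamma$, this proves (A).

Every unit is an average of the indicators of its superlevel sets, which are half-spaces (possibly empty or all of $\mathbb R^d$). Let $H$ be a half-space and fix $x_3,\dots,x_d$. The integral of $\cos2\pi Nx_2$ over the section of $H$ at $x_1$ vanishes outside an interval of values of $x_1$. On that interval it has the form $\pm\sin(\lambda x_1+\varphi)/(2\pi N)$. By (ii), $|\int_HD_j\,d\mu|\le N^{-\kappa_j+o(1)}$, which proves (B).

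Now take any $m_0$ with $|m_0|\le1-\epsilon$, and put $g_l=m_0+\sum_{j\le l}c_jD_j$. By Lemma 3(i), $|g_M-m_0|\le\epsilon$. Also $|\cos2\pi Nx_2|\ge\epsilon$ outside a set of measure $\epsilon$. Hence, outside a set of measure $2\epsilon+o(1)$,
$$\max_lg_l>i+1,\qquad\min_lg_l<-i-1.\tag{5}$$
Approximating $m_0$ with half of the available terms and weight, we get $\operatorname{dist}(g_l,\mathcal F_{n(l)})\to0$ from (A).

Let $\mathcal B$ be the unit ball of $L_\infty(\mu)$ with the weak topology of $L_2(\mu)$. Put $\delta=\epsilon/(5M)$ and
$$\mathcal U=\Big\{m\in\mathcal B:\ \sup_{f\in\mathcal F_{n(l)}}|\langle f,m-g_l\rangle|<\delta\ \text{ for all }l\Big\}.$$
This set is open in $\mathcal B$, since each $\mathcal F_n$ is totally bounded in $L_2(\mu)$. By (B), it contains $g_M$ for large $N$. If $m\in\mathcal U$ is the regression function, then
$$R(f)=\|f-g_l\|^2-2\langle f,m-g_l\rangle+\text{const}.$$
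For large $N$, every $n(l)$-optimal $f_l$ therefore satisfies
$$\|f_l-g_l\|^2\le\operatorname{dist}(g_l,\mathcal F_{n(l)})^2+4\delta+\epsilon_{n(l)}\le5\delta .$$
By (5) and Chebyshev's inequality, for large $N$,
$$\mu\{\max_lf_l>i,\ \min_lf_l<-i\}\ge1-2^{-i}.\tag{6}$$

For each $\epsilon$ and $m_0$, fix $N$ so large that all of this holds and every $n(l)\ge i$. Let $\mathcal U_i$ be the union of the resulting sets $\mathcal U$. Its trace on each of the two spaces in the theorem is open. To see that it is dense, take $m$ in one of these spaces and put $m_0=(1-\epsilon)m$.

If $m$ is continuous, approximate $g_M-m_0$ in $L_2$ by continuous functions bounded by $\epsilon$. This gives a continuous member of $\mathcal U$ within uniform distance $2\epsilon$ of $m$.

If $m$ is $\{-1,1\}$-valued, write $g_M$ as a weak limit of $\{-1,1\}$-valued functions $h$, which is possible because $\mu$ is nonatomic. They eventually belong to $\mathcal U$, and
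$$\|h-m\|_{L_1}=1-\langle h,m\rangle\to1-\langle g_M,m\rangle\le2\epsilon .$$

By Baire's theorem, $\bigcap_i\mathcal U_i$ is residual in both spaces. For $m$ in this intersection, divergence follows from Lemma 1, (6), and the Borel–Cantelli lemma. ∎

## V. Nested Subspaces and Configurations of Lines

The preceding proof depends on the squared loss, and on the weight bound being the active constraint. This section develops tools that need neither.

Let $\phi_0(u)$, $\phi_+(u)$, and $\phi_-(u)$ be the values of $\mathbf E|u-Y|^p$ for $Y$ uniform on $[-1,1]$, $[0,1]$, and $[-1,0]$, respectively. These functions are convex and continuously differentiable. Each is strictly convex on its own interval and has its unique minimum at the midpoint.

The first lemma is a finite example of Menshov's type for these losses.

*Lemma 4:* For every $A\ge1$ there are a finite set $\Omega$ partitioned into $\Omega_0,\Omega_+,\Omega_-$, positive weights $w(\omega)$, vectors $\mathbf d_1,\dots,\mathbf d_M\in\mathbb Z^\Omega$, and disjoint sets $B_1,\dots,B_M\subset\Omega_0$ with the following properties.

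(i) $w(\Omega_+)=w(\Omega_-)>0$ and $w(\bigcup_jB_j)\ge A\,w(\Omega_+\cup\Omega_-)$.

(ii) The function
$$\Phi(v)=\sum_{\tau\in\{0,+,-\}}\ \sum_{\omega\in\Omega_\tau}w(\omega)\phi_\tau(v(\omega))$$
has a unique minimizer $v_j$ on $V_j=\operatorname{span}(\mathbf d_1,\dots,\mathbf d_j)$, and $v_j>A$ on $B_j$.

*Proof:* A *profile* is a vector $(x_1,\dots,x_M)$ together with a type $\tau\in\{0,+,-\}$. With $x_0=0$, its *array* is
$$E_{ij}=(x_i-x_{i-1})\,\phi_\tau'(x_j),\qquad1\le i\le j\le M .$$
We seek a finite weighted family $\Omega$ of profiles whose arrays sum to zero. Given one, put $v_j(\omega)=x_j$ and $\mathbf d_i=v_i-v_{i-1}$. The $(i,j)$ entry of the sum is the derivative of $\Phi$ at $v_j$ in the direction $\mathbf d_i$. So $v_j$ will minimize $\Phi$ on $V_j$.

For $i\le l$, let $E^{il}$ have entries $1$ at the positions $(i,j)$ with $j\ge l$, and $0$ elsewhere. These arrays form a basis. Let $\|E\|$ be the $\ell_1$-norm of the coordinates of $E$ in this basis.

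The step profile $x_j=\frac14I_{\{j\ge i\}}$ gives a positive multiple of $E^{ii}$ for type $0$, and a negative multiple for type $+$. For $i<l$, take the profile of type $0$ that equals $0$ before $i$, equals $\frac14$ from $i$ to $l-1$, and equals $b$ from $l$ on. Up to multiples of $E^{ii}$ and $E^{ll}$, its array is
$$\tfrac14\big(\phi_0'(b)-\phi_0'(\tfrac14)\big)E^{il}.$$
The choices $b=0$ and $b=\frac12$ give both signs. Consequently, any array $E$ can be cancelled by profiles of total weight $O(\|E\|)$.

Choose a smooth function $h$ supported in $[-1,1]$ with $h>A$ on $[-\frac12,\frac12]$. Consider the profiles of type $0$ given by $x_j=h((j-y)/L)$, with the measure $dy\,dL/L$ on $[-M,2M]\times[1,M]$. Those with $\max_jx_j>A$ have measure at least $(M-1)\log M$. The integral of $x_i\phi_0'(x_j)$ is $K(j-i)$, where
$$K(t)=\int_1^M\kappa(t/L)\,dL,\qquad\kappa(t)=\int h(z-t)\,\phi_0'(h(z))\,dz .$$
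The function $\kappa$ is smooth with compact support, and $\kappa'(0)=-\int(\phi_0\circ h)'=0$. Moreover,
$$K''(t)=\frac{\kappa'(t)-\kappa'(t/M)}{t}.$$
Thus $\int_0^\infty|K''|$ is bounded uniformly in $M$, and so is $K'$ on $[0,\infty)$, since $K'(0)=0$. Also $K(0)=O(M)$.

The first row of the integrated array has entries $K(j-1)$, and contributes $O(M)$ to the norm. Every other row has entries $K(j-i)-K(j-i+1)$, and contributes $O(1)$. The integrated array therefore has norm $O(M)$.

By Carathéodory's theorem, we can replace this family by a finite weighted one with the same array and the same weight on $\{\max_jx_j>A\}$. Cancel its array with profiles of total weight $O(M)$. By adding cancelling pairs, we may assume that all $M$ step profiles of type $+$ are present. Finally add the zero profile of type $-$, with weight $w(\Omega_+)$. Let $B_j$ consist of the profiles that first exceed $A$ at $j$. Then (i) holds for large $M$.

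The step profiles make the convex function $c\mapsto\Phi(\sum_{i\le j}c_i\mathbf d_i)$ strictly convex near its minimizer $(1,\dots,1)$. This gives uniqueness. Replace the irrational entries of the $\mathbf d_i$ by sufficiently close rationals. By convexity the minimizers move arbitrarily little, and they remain unique, so (ii) persists. Clearing denominators does not change the spaces $V_j$. ∎

We now realize these spaces by lines in the plane.

*Lemma 5:* The set $\Omega$ can be embedded in a finite set $Z\subset\mathbb R^2$ for which there are pairwise nonparallel lines $\ell_1,\dots,\ell_J$ with the following properties. Each line meets $Z$ and has a *level* in $\{1,\dots,M\}$, and every level has at least two lines. If $W_j\subset\mathbb R^Z$ is the span of the indicators of the lines of level at most $j$, then the members of $W_j$ that vanish off $\Omega$ are exactly those of $V_j$, extended by zero.

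*Proof:* Place $\Omega$ in the plane. At level $i$, take two lines $\ell_i^+,\ell_i^-$ avoiding $\Omega$, and $|\mathbf d_i(\omega)|$ lines through each $\omega$. Choose all lines in general position subject to these incidences.

Add the point $\ell_i^+\cap\ell_i^-$ to $Z$. For each line of level $i$ through $\omega$, also add its intersection with $\ell_i^-$ if $\mathbf d_i(\omega)>0$, and with $\ell_i^+$ otherwise. Each added point lies on exactly two lines.

A combination of indicators vanishes at the added points exactly when, for some numbers $c_i$, the lines $\ell_i^\pm$ have coefficients $\pm c_i$ and the lines of level $i$ through $\omega$ have coefficient $c_i\operatorname{sgn}\mathbf d_i(\omega)$. Its value at $\omega$ is then $\sum_ic_i\mathbf d_i(\omega)$. ∎

Next we form many copies of $Z$, so arranged that lines of low level are shared by many more copies than lines of high level. For an integer $U\ge3$, put $q_i=U^{M+1-j}$ when $\ell_i$ has level $j$. Let $T=\prod_{i=1}^J\{1,\dots,q_i\}$.

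*Lemma 6:* For every $\rho>0$ there are homotheties $H_t$, $t\in T$, such that the *clusters* $H_t(Z)$ have diameters less than $\rho$ times the smallest distance between two clusters, and the following hold.

(i) The line $H_t(\ell_i)$ does not depend on $t_i$. We call it a *main line*, with the same level as $\ell_i$.

(ii) Every line meeting three clusters is a main line. The line $H_t(\ell_i)$ contains $H_{t'}(z)$ only if $z\in\ell_i$ and $t'$ agrees with $t$ outside coordinate $i$.

*Proof:* Let $\ell_i$ pass through $o_i$ in the direction $\mathbf e_i$. Put
$$H_t(x)=\sum_{i=1}^J\big(a_{i,t_i}\mathbf e_i+b_{i,t_i}(x-o_i)\big),\qquad b_{i,t_i}>0 .$$
For $x\in\ell_i$ the $i$th summand is parallel to $\mathbf e_i$, which gives (i). The condition on diameters holds on a nonempty open set of parameters, obtained by taking the $a$'s generic and the $b$'s small. In this set, choose the parameters so that three points $H_t(z),H_{t'}(z'),H_{t''}(z'')$ are collinear only if their determinant vanishes identically as a polynomial in the parameters.

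Suppose this happens with $t,t',t''$ distinct. Put $\alpha_i'=a_{i,t_i'}-a_{i,t_i}$ and $\alpha_i''=a_{i,t_i''}-a_{i,t_i}$. When all $b$'s are zero, the determinant equals
$$\sum_{i<l}\det(\mathbf e_i,\mathbf e_l)\,(\alpha_i'\alpha_l''-\alpha_l'\alpha_i'').$$
Different pairs $i<l$ involve different monomials. So the vectors $(\alpha_i',\alpha_i'')$ are identically parallel.

Suppose at least two of them are nonzero. As they involve disjoint variables, they have a common constant direction. Then one of the relations $\alpha_i'=0$, $\alpha_i''=0$, $\alpha_i'=\alpha_i''$ holds for all $i$, and two of $t,t',t''$ coincide, a contradiction. Hence $t,t',t''$ differ in just one coordinate $i$.

The parameters $a_{i,\cdot}$ now move the three points independently in the direction $\mathbf e_i$. The three values of $\det(\mathbf e_i,\cdot)$ must therefore coincide identically. Comparing the coefficients of $b_{i,\cdot}$ shows that $z,z',z''\in\ell_i$.

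This proves the first claim of (ii). The second follows because a main line meets at least three clusters. ∎

Fix a unit vector $\mathbf e$ parallel to no $\ell_i$, and let $\tau>0$. The *twin* of $H_t(z)$ is $H_t(z)+\tau\mathbf e$. For small $\tau$ the twins lie on no main line. For a function $f$, define $\Delta_tf\in\mathbb R^Z$ by
$$\Delta_tf(z)=f(H_t(z))-f(H_t(z)+\tau\mathbf e).$$
Distances in $\mathbb R^Z$ are measured in the maximum norm.

*Lemma 7:* Let $\sigma$ have at most one discontinuity, and let $0<\delta<1$ and $\bar\beta>0$. If first $\rho$ and then $\tau$ are chosen small enough, the following holds for all $j$, all $k$, and all $\beta\le\bar\beta$. For every $f\in\mathcal N(k,\beta)$, the number of $t$ with $\operatorname{dist}(\Delta_tf,W_j)>\delta$ is at most $4U^{M-j}\min(k,\beta)/\delta$.

*Proof:* Put $\eta=\delta/(4\bar\beta)$. Let $s_0$ be the discontinuity of $\sigma$, or $0$ if there is none. There is a constant $C$ such that
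$$|\sigma(s)-\sigma(s')|>\eta\quad\Longrightarrow\quad|s-s_0|\le C|s-s'|.\tag{7}$$
Indeed, this is clear if the closed interval between $s$ and $s'$ contains $s_0$. Otherwise the interval has length bounded below, by uniform continuity on each side of $s_0$, and it meets a fixed bounded set.

Let $g$ be a unit. Call a cluster point $x$ *active* if $|g(x)-g(x+\tau\mathbf e)|>\eta$. By (7), the active points lie within $C\tau$ of a line. For small $\tau$, independently of $g$, they are therefore collinear.

If they do not all lie on a main line of level at most $j$, Lemma 6 shows that they meet at most $2U^{M-j}$ clusters. In every other cluster, $|\Delta_tg|\le\eta$.

Suppose they do lie on such a main line $\Lambda$, a copy of $\ell_i$. Apply (7) along $\Lambda$. If $2C\rho<1$, there is at most one cluster whose points on $\Lambda$ have $g$-values differing by more than $\eta$. The same is true for $g(\cdot+\tau\mathbf e)$. In every other cluster, $\Delta_tg$ is within $2\eta$ of a multiple of the indicator of $\ell_i$.

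Thus each unit has at most $2U^{M-j}$ exceptional clusters, outside of which $\operatorname{dist}(\Delta_tg,W_j)\le2\eta$. In the exceptional clusters this distance is at most $1$. If $\operatorname{dist}(\Delta_tf,W_j)>\delta$, the units for which $t$ is exceptional must have total weight greater than $\delta/2$. The number of such $t$ is at most $2U^{M-j}k$. By Markov's inequality, it is also at most $4U^{M-j}\beta/\delta$. ∎

## VI. Neural Networks

*Theorem 2:* Let $d\ge2$ and $p\ge1$, and let $\sigma$ be a sigmoid with at most one discontinuity. Assume (1), and let $s_n=\min(k_n,\beta_n)$ be tempered along $\mathcal I$. Then there is a distribution with bounded $X$, $|Y|\le1$, and unique $m^*$, for which the estimate over $\mathcal N(k_n,\beta_n)$ diverges along $\mathcal I$.

In particular, the theorem applies to the full sequence of sample sizes whenever $k_{n+1}/k_n$ and $\beta_{n+1}/\beta_n$ are bounded.

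It suffices to treat $d=2$, since the distribution can be placed on a coordinate plane. A *model* is a distribution in which $X$ has finitely many values and, given $X=x$, the variable $Y$ is uniform on an interval $I(x)\subset[-1,1]$. An *$r$-perturbation* of a model $(X,Y)$ is a pair $(X',Y)$, on a common probability space, with $|X'-X|\le r$.

*Lemma 8:* For every $A\ge1$ there is $\theta>0$ with the following property. Suppose we are given a model, numbers $r,n_0>0$, and a nonempty set $S$ of atoms whose intervals have a common length $2\lambda$. Then we can obtain a new model by splitting each atom into finitely many descendants within distance $r$, so that the following hold.

(i) Each atom of $S$ passes a fraction $\theta$ of its mass to *marked* descendants. It passes a fraction at most $\theta/A$ to *halved* descendants, which receive the upper and the lower half of its interval in equal proportions. All descendants that are not halved, including those of atoms outside $S$, keep their parent's interval.

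(ii) There are $n(1),\dots,n(M)\in\mathcal I$, all at least $n_0$, and $r'>0$ such that the following holds. For every $r'$-perturbation $(X',Y)$ of the new model $(X,Y)$, and all functions $f_j$ that are $n(j)$-optimal for $(X',Y)$,
$$\mathbf P\{X\text{ is marked},\ \max_jf_j(X')\le(A-1)\lambda-1\}\le\frac1A\,\mathbf P\{X\text{ is marked}\}.$$

*Proof:* Take the objects of Lemmas 4 and 5.

*Step 1: One cluster.* By uniqueness and coercivity, there is $\gamma>0$ such that $\Phi(v)\ge\Phi(v_j)+\gamma$ whenever $v\in V_j$ and $\min_{B_j}v\le A$. Put $\bar\phi=\phi_0-\phi_0(0)$. For $u,u'\in\mathbb R^Z$ and $\Gamma>0$, let
$$\Psi(u,u')=\Phi(u|_\Omega)+\Gamma\sum_{z\in Z\setminus\Omega}\bar\phi(u(z))+\Gamma\sum_{z\in Z}\bar\phi(u'(z)).$$
For large $\Gamma$ and small $\delta$, the condition $\operatorname{dist}(u-u',W_j)\le\delta$ implies
$$\Psi(u,u')\ge\Phi(v_j)-\frac{\gamma}{4A}+\gamma I_{\{\min_{B_j}u\le A\}}.\tag{8}$$
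Otherwise there would be a sequence of counterexamples with $\Gamma\to\infty$ and $\delta\to0$. It would be bounded, and a subsequence would converge to a pair $(v,0)$ with $v\in W_j$ vanishing off $\Omega$. By Lemma 5, $v\in V_j$, and we would contradict the choice of $v_j$ or of $\gamma$.

Fix such $\Gamma$ and $\delta$. In each cluster, give the points of $\Omega$ their weights $w$. Give weight $\Gamma$ to the remaining points and to all twins. Let $w^*$ be the total weight, and put $\theta=w(\bigcup_jB_j)/w^*$.

*Step 2: The new atoms.* All asymptotic notation below refers to $U\to\infty$. Since $s_n$ is tempered and $|T|\ge U^{2M}$, we can choose $n(j)\in\mathcal I$ with
$$s_{n(j)}=|T|\,U^{j-M-1/2+o(1)}.$$
There are $O(|T|U^{j-M-1})$ main lines of level at most $j$. Thus
$$\#\{\text{main lines of level}\le j\}=o(s_{n(j)}),\qquad U^{M-j}s_{n(j)}=o(|T|).\tag{9}$$

Choose the clusters and twins by Lemmas 6 and 7, with tolerance $\delta\lambda$ and $\bar\beta=\max_j\beta_{n(j)}$. The conclusions of these lemmas are invariant under similarities of the plane. Rotate the configuration so that no main line is parallel to a line through two atoms. Then replace each atom of $S$ by a very small copy of the configuration, so that the main lines of one copy miss all other copies and all other atoms.

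Divide the mass of the atom equally among the clusters, and within each cluster in proportion to the weights. Points of $\Omega_+$ and $\Omega_-$ receive the upper and lower halves of the interval. Points of $\bigcup_jB_j$ are marked. This defines a model $(X_1,Y)$ satisfying (i). Denote its risk by $R^{(1)}$.

*Step 3: A good network.* Let $c$ denote the midpoint of the parent's interval. Consider the values $c+\lambda v_j$ at the copies of $\Omega$, and $c$ at all other atoms. Let $R_j^\circ$ be their risk.

These values are produced by a fixed staircase function, equal to $c$ near each old atom, plus bounded multiples of the indicators of thin strips around the main lines of level at most $j$. This follows from Lemmas 5 and 6. By (9), the number of half-planes used and their total weight are $o(s_{n(j)})$. Their boundaries avoid the atoms. Using steep units, we obtain $f_j^\circ\in\mathcal F_{n(j)}$ that is within $o(1)$ of these values on a neighborhood of each atom.

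*Step 4: All networks.* For $f\in\mathcal F_{n(j)}$, let $\pi_j(f)$ be the proportion, by mass, of clusters in which $f\le c+A\lambda$ at some point of $B_j$. By Lemma 7 and (9), inequality (8) applies to the values of $(f-c)/\lambda$ in all but a proportion $o(1)$ of the clusters. In the remaining clusters we use $\Psi\ge0$. At atoms outside $S$, the value $c$ is already optimal. Writing $\mu(S)$ for the mass of $S$, we get, uniformly in $f$,
$$R^{(1)}(f)-R_j^\circ\ge\frac{\mu(S)\lambda^p}{w^*}\Big(\gamma\,\pi_j(f)-\frac{\gamma}{4A}-o(1)\Big).\tag{10}$$

*Step 5: Stability.* Let $\xi$ be independent of $(X_1,Y)$ and uniform on $Q$ points of a very small circle about the origin, where $\bar\beta^p/Q=o(1)$. The new model is $(X,Y)$ with $X=X_1+\xi$. We take the circle so small that $X$ determines $X_1$ and stays in the neighborhoods of Step 3. Property (i) still holds.

Choose $r'$ so small that no line meets three of the closed discs of radius $r'$ centered at these $Q$ points. For any $r'$-perturbation, a given half-plane then separates $X$ from $X'$ with probability at most $2/Q$. Since units are averages of half-plane indicators,
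$$\mathbf E|f(X')-f(X)|\le2\bar\beta/Q\qquad\text{for all }f\in\mathcal F_{n(j)}.\tag{11}$$
The risks of $f$ under $(X,Y)$ and $(X',Y)$ thus differ by $o(1)$, uniformly in $f$. If $f_j$ is $n(j)$-optimal for $(X',Y)$, comparison with $f_j^\circ$ gives
$$\mathbf E_\xi\,R^{(1)}(f_j(\cdot+\xi))\le R_j^\circ+o(1).$$
The class $\mathcal F_{n(j)}$ is translation invariant, so (10) applies to each translate. Hence
$$\mathbf E_\xi\,\pi_j(f_j(\cdot+\xi))\le\frac1{4A}+o(1).$$
By (11), $|f_j(X')-f_j(X)|\le\lambda$ except with probability $o(1)$. Since $c\ge-1$, summing over the disjoint sets $B_j$ proves (ii) for large $U$. ∎

*Proof of Theorem 2:* Start with one atom carrying the interval $[-1,1]$. We proceed in rounds $i=1,2,\dots$.

At the start of round $i$, declare all atoms *open*. Choose $A\ge2^i$ so large that $(A-1)\lambda-1\ge i$ for every half-length $\lambda$ present. Apply Lemma 8 repeatedly, with $n_0=i$, taking for $S$ all open atoms with intervals of a given length. Marked and halved descendants are *closed* for the rest of the round. All other descendants inherit their parent's status. Each application reduces the open mass of that length by a factor $1-\theta$ at least. After finitely many applications the total open mass is below $2^{-i}$, and the round ends. In even rounds, apply the lemma to $-Y$ instead of $Y$.

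Within a round, the total marked mass is at most $1$, so the total halved mass is at most $2^{-i}$. The mass that is never marked in the round is therefore at most $2\cdot2^{-i}$.

Choose the radii $r$ so rapidly decreasing that, after each application, the sum of all later radii is less than the current $r'$ and less than a third of the smallest distance between current atoms. Following a random line of descendants, we get points $X^{(s)}$ and nested intervals $I^{(s)}$. The limit $X=\lim_s X^{(s)}$ determines every $X^{(s)}$. By the Borel–Cantelli lemma, the intervals are almost surely constant from some point on. Given $X$, let $Y$ be uniform on the final interval. Then $m^*(X)$ is the midpoint of that interval, and it is the unique optimal prediction.

The two halves of an interval are always equally likely. Hence the uniform distributions on $I^{(s)}$ form a martingale, and $Y$ given $X^{(s)}$ is uniform on $I^{(s)}$. So $(X,Y)$ is an $r'$-perturbation of every model in the construction.

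Suppose $f_n$ is $n$-optimal for all large $n\in\mathcal I$. Summing the inequalities of Lemma 8(ii) over round $i$, we obtain, for large odd $i$,
$$\mu\Big\{\sup_{n\in\mathcal I,\ n\ge i}f_n\le i\Big\}\le3\cdot2^{-i}.$$
For large even $i$ the same holds with $-f_n$ in place of $f_n$. Lemma 1 and the Borel–Cantelli lemma complete the proof. ∎

## VII. Sparse Subsequences

We now show where divergence stops.

*Theorem 3:* Let $k_n=\lceil n^a\rceil$ and $\beta_n=n^b$, where $a,b>0$ and $a+2pb<1$. Assume that $\mathbf E|Y|^p<\infty$ and that $m^*$ is unique up to $\mu$-null sets, as it always is for $p>1$. The estimate is pointwise consistent along $\mathcal I$ in each of the following cases.

(a) $\mathcal F_n=\mathcal T(k_n,\beta_n)$, $X$ has any distribution on $[0,1)$, and $\liminf_j\log n_{j+1}/\log n_j>1$.

(b) $\mathcal F_n=\mathcal N(k_n,\beta_n)$ with any sigmoid, $X$ has a bounded density with bounded support, and $\liminf_j\log n_{j+1}/\log n_j>1$.

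(c) $d=1$, $\mathcal F_n=\mathcal N(k_n,\beta_n)$ with $\sigma(s)=I_{\{s\ge0\}}$, $X$ has any distribution, and $\liminf_jn_{j+1}/n_j>1$.

Case (c) shows that Theorem 2, as stated, fails in dimension one.

Best approximations from increasing subalgebras and lattices converge almost everywhere, by results of Andô and Amemiya [2] and Landers and Rogge [12]. The next lemma adapts the lattice argument. It uses the fact that maxima and minima need only become available one step later.

*Lemma 9:* Let $f_j\in L_p(\mu)$ satisfy $R(f_j)\to R^*$, and let $\delta_j\ge0$ be summable. Suppose that $R(f_{j+1})\le R(u)+\delta_j$ for every $u$ formed from $f_1,\dots,f_j$ by taking maxima and minima. Then $\limsup_jf_j$ and $\liminf_jf_j$ both minimize $R$.

*Proof:* We use the identity $R(f\vee g)+R(f\wedge g)=R(f)+R(g)$. Fix $i$ and put $u_j=f_i\vee\dots\vee f_j$. For $j>i$,
$$R(u_j)=R(u_{j-1})+R(f_j)-R(u_{j-1}\wedge f_j)\le R(u_{j-1})+R(f_j)-R(f_{j+1})+\delta_j .$$
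The sum of these inequalities telescopes to
$$R(u_j)\le R(f_i)+R(f_{i+1})-R^*+\sum_{l>i}\delta_l .$$
Apply Fatou's lemma, first as $j\to\infty$ and then as $i\to\infty$. The argument for minima is the same. ∎

*Proof of Theorem 3:* We first bound the estimation error. Choose $c>0$ with $a+2p(b+c)+2c<1$, and put $L=n^{b+c}$. For $|u|\le\beta_n$ and $|y|\ge L$,
$$\big||u-y|^p-|y|^p\big|\le p\,2^{p-1}n^{-c}|y|^p .$$
Truncating $Y$ at $\pm L$ therefore changes $R(f)-R(0)$ by $O(n^{-c})$, uniformly over $\mathcal F_n$. By the strong law of large numbers, the same is almost surely true of $R_n(f)-R_n(0)$. For the truncated variables, (2) with $\beta=L$ and $\epsilon=n^{-c}$ gives a summable bound. Thus, almost surely, all empirical minimizers satisfy
$$R(m_n)\le\inf_{\mathcal F_n}R+O(n^{-c}).\tag{12}$$
The approximation error tends to zero, because trigonometric polynomials and networks are dense in $L_p(\mu)$ (see [13, Lemma 9] for networks). So $R(m_n)\to R^*$.

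For any constant $C$, we can discard finitely many terms of $\mathcal I$ and split the rest into finitely many subsequences that satisfy $n_{j+1}\ge n_j^C$ in cases (a) and (b), and $n_{j+1}\ge Cn_j$ in case (c). It suffices to treat one such subsequence, with $C$ as large as we please.

Write $n=n_j$, and let $u$ be formed from $m_{n_1},\dots,m_{n_j}$ by maxima and minima. Then $|u|\le\beta_n\le n$, and
$$|u(x)-u(x')|\le\max_{i\le j}|m_{n_i}(x)-m_{n_i}(x')|.\tag{13}$$
We claim that, for large $j$, some $f\in\mathcal F_{n_{j+1}}$ satisfies $\|f-u\|_{L_p(\mu)}\le n^{-p}$.

In case (a), $u$ is periodic with Lipschitz constant $O(n^2)$. Its Fejér mean of order $K$ is uniformly within $O(n^2\log K/K)$ of $u$, and has $O(K)$ coefficients of size $O(n)$. Taking $K$ to be a sufficiently high power of $n$ proves the claim.

In case (b), we may assume by affine invariance that $X$ lies in the unit cube. Every unit is monotone along every line. By (13), $u$ therefore has variation at most $n^2$ on every line. Its periodic extension from the cube satisfies $\|u(\cdot+h)-u\|_{L_1}=O(n^2|h|)$. The product Fejér mean of order $K$ is thus bounded by $n$ and is within $O(n^2\log K/K)$ of $u$ in $L_1$. As the density is bounded, the $L_p(\mu)$-error is at most $n^{-p}/2$ when $K$ is a sufficiently high power of $n$. Now replace each of the $O(K^d)$ plane waves by a fine staircase, and each step by a steep unit. The number of units and their total weight are polynomial in $n$, which proves the claim.

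In case (c), the sample sizes grow geometrically. So $u$ is a step function with $O(k_n)$ breakpoints and, by (13), variation $O(\beta_n)$. With two units per breakpoint, it belongs to $\mathcal N(O(k_n),O(\beta_n))$. Hence $u\in\mathcal F_{n_{j+1}}$ for large $C$.

Since $\|u-Y\|_{L_p}=O(n)$, the claim gives $R(f)\le R(u)+O(1/n)$. By (12),
$$R(m_{n_{j+1}})\le R(u)+O(n_j^{-c}).$$
These errors are summable in $j$. Lemma 9 and the uniqueness of $m^*$ finish the proof. ∎

Theorems 1 and 3 together give the sharp threshold.

*Corollary 1:* Let $p=2$, $k_n=\lceil n^a\rceil$, and $\beta_n=n^b$, where $a,b>0$ and $a+4b<1$. Suppose that $\Lambda=\lim_j\log n_{j+1}/\log n_j$ exists in $[1,\infty]$.

(a) If $a>2b$, the series estimate is pointwise consistent along $\mathcal I$ for all distributions on $[0,1)\times\mathbb R$ with $\mathbf EY^2<\infty$ if and only if $\Lambda>1$.

(b) If $d\ge2$ and $a>b$, the network estimate, with any sigmoid, is pointwise consistent along $\mathcal I$ for all distributions with $\mathbf EY^2<\infty$ and a bounded design density of bounded support if and only if $\Lambda>1$.

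## VIII. Concluding Remarks

The almost sure convergence of the error proved in [13] does not extend to the predictions themselves. We close with comments on the cause of this and on the cases that remain open.

*Remark 3 (The Source of Divergence):* The divergence is not caused by overfitting. Best approximations in $\mathcal F_n$ are $n$-optimal, so whenever they exist they diverge too. Condition (1) enters Theorems 1 and 2 only through Lemma 1. Truncating the output at a fixed level does not help either, since the truncated predictions oscillate between the two truncation levels.

*Remark 4 (Series Methods):* Some condition like $k_n\ge\beta_n^{2+\gamma}$ is needed in our argument for series. If $2k_n\le\beta_n^2$, $|m^*|\le1$, and $X$ is uniform, then the weight constraint is inactive for the best $L_2$-approximations. These are then partial Fourier sums, which converge almost everywhere by Carleson's theorem [4].

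*Remark 5 (Open Cases):* For networks in dimension $d\ge2$, we do not know whether doubly exponential sample sizes give pointwise consistency for all distributions. Theorem 2 does not exclude this, and Theorem 3(b) needs a bounded density. We have also not treated networks in dimension one along the full sequence of sample sizes, or divergence of series estimates for $p\ne2$.
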